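# Pruned Hierarchical Federated Learning Without an Error Floor: Optimal Rates from Dense and Pruned Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pruning-enabled hierarchical federated learning (PHFL), a client spends each round on a few gradients of the dense model, many gradients of a pruned model, and one sparse upload over a lossy link. The published convergence bound for PHFL contains a pruning error $\phi=\delta\beta^2D^2$ that never decays. We show that these resources do not force such a floor. We give an algorithm with the same budget whose pruning error is $\min\{\phi,\sqrt{\beta\Delta\sigma^2/N_{\rm d}}\}$, where $N_{\rm d}$ counts the dense gradients that PHFL already computes to select its masks. The guarantee concerns the unmasked gradient and needs neither bounded gradients nor bounded data heterogeneity. We then prove a matching lower bound for all randomized schemes. Under mean-square smoothness, combining the two kinds of gradient makes the pruning error decay as $N_{\rm d}^{-2/3}$, which is again optimal when some coordinates are exempt from pruning. Finally, a two-dimensional example shows that the published bound fails for PHFL itself.

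## I. Introduction

Federated learning (FL) [2] trains a model $\mathbf w\in\mathbb R^d$ on data that stay with $U$ clients. With equal client weights, the goal is to minimize
$$f(\mathbf w):=\frac1U\sum_{u=1}^U f_u(\mathbf w).\tag{1}$$
In a cellular network, updates reach the central server through several tiers. The clients are the bottleneck, since they compute slowly and upload over unreliable links.

Pervej, Jin and Dai [1] address this bottleneck with PHFL. In each round, a client takes $\rho$ steps on the dense model to choose a mask. It discards those steps, takes $\kappa_0$ steps on the pruned model, and uploads the result. Theorem 1 and Corollary 1 of [1] state that, after $T$ local steps of a sufficiently small size $\eta$,
$$\theta_{\rm PHFL}\le\mathcal O\Big(\frac{\Delta}{\eta T}+\frac{\beta\eta\sigma^2}{U}+\eta^2\Gamma+\beta\eta G^2\varphi+\delta\beta^2D^2\Big).\tag{2}$$
Here $\theta_{\rm PHFL}$ is the average squared norm of a *masked* gradient. The constant $\Gamma$ collects the gradient divergences between tiers, $G$ bounds the gradients, and $\varphi$ measures packet loss. Table I lists the other symbols.

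The last term of (2) does not decrease with training. We determine how much of it is unavoidable under the budget of [1].

### A. Related Work

Terms of this kind appear for centralized dynamic pruning [3], for FL with heterogeneous submodels [4], for hierarchical submodel training [5], and for curvature-aware federated pruning [6]. Other analyses avoid them by restricting the masks [7] or changing the objective [8]. Fang *et al.* [9] remove divergence assumptions from hierarchical FL without pruning.

The closest algorithmic work is that of Chayti and Karimireddy [10]. They correct a cheap auxiliary gradient with a momentum estimate of its bias, list sparse models as an application, and observe that correlated noise helps. Their bound already contains a $2/3$-power term in the number of expensive gradients. It leaves the variance of the correction as a parameter, and the auxiliary noise enters at a square-root rate. Correcting a cheap estimator on shared samples is the principle of multilevel Monte Carlo [11], [12]; see also [13]. We use this principle together with the recursive momentum of [14]. Like minibatch SGD [15], our algorithm keeps the model fixed between global updates.

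Our lower bound builds on the chain method of Carmon *et al.* [16], the randomly revealed links of Arjevani *et al.* [17], and the odd–even splitting of Arjevani and Shamir [18]. Hidden bumps with disjoint supports also appear in the zeroth-order bounds of [19], and the limits of biased oracles are studied in [20]. In our setting the adversary cannot choose the bias, because a pruned gradient is an unbiased gradient of the same loss at another point. The new step is to build a loss whose next link is invisible from every sparse point. We know of no earlier lower bound that counts dense and pruned gradients separately.

### B. Our Contributions

Let $N$ and $N_{\rm d}$ be the total numbers of pruned and dense gradient evaluations.

- We propose corrected PHFL (CPHFL), which stays within the budget of [1]. Under a subset of the assumptions of [1], its rate is
$$\mathcal O\Big(\sqrt{\beta\Delta\sigma^2/N}+\min\big\{\phi,\sqrt{\beta\Delta\sigma^2/N_{\rm d}}\big\}\Big),$$
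plus a term of order $1/M$. Packet loss affects only the latter term.
- We prove that no randomized scheme improves this rate. In particular, no number of pruned evaluations reduces the second term.
- For mean-square smooth gradients, we obtain the leading terms $(\beta\Delta\sigma/N)^{2/3}+(\beta\Delta\min\{\sigma,\sqrt\phi\}/N_{\rm d})^{2/3}$. We prove a matching lower bound when some coordinates are exempt from pruning.
- We show that (2) is false for PHFL as stated, so a change of algorithm is needed even to attain it.

Section II describes the model and the algorithm. Sections III and IV give the upper and lower bounds, and Section V concludes. The proofs are in the supplementary materials.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $M$; $K$ | Number of global rounds; client rounds per global round |
| $\kappa_0$; $\rho$ | Pruned and dense evaluations per client round, $1\le\rho\le\kappa_0$ |
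| $T$; $N$; $N_{\rm d}$ | $\kappa_0KM$; $UT$; $U\rho KM$ |
| $\delta$; $c$ | Maximum pruning ratio; $\lceil1/(1-\delta)\rceil$ |
| $\beta$; $\sigma^2$; $\Delta$ | Smoothness; gradient variance; initial gap |
| $D$; $\phi$ | Bound on the weights; $\delta\beta^2D^2$ |
| $p$ | Lower bound on the packet success probability |

The symbol $\lesssim$ hides a factor that depends only on $c$. We have $c=2$ for $0<\delta\le1/2$, and $c=10$ for the value $\delta=0.9$ used in [1].

## II. System Model

### A. Wireless Network Model

As in [1], clients form virtual clusters (VCs) under small base stations (sBSs). These report to macro base stations (mBSs), which report to a central server. A global round consists of $K=\kappa_1\kappa_2\kappa_3$ VC rounds, where the $\kappa$'s are the aggregation periods of the tiers. Information passes between different mBSs only at the end of a global round. The backhaul and the downlink are reliable.

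Let $\mathcal J\subseteq\{1,\dots,d\}$ be the set of prunable coordinates, and let $\mathbf w_{\mathcal J}$ be $\mathbf w$ with the other coordinates set to zero. The setting of [1] is $\mathcal J=\{1,\dots,d\}$. We also allow some coordinates, such as biases, to be exempt. A binary mask $\mathbf m$ has $d_p=\delta|\mathcal J|$ zeros, all in $\mathcal J$.

Write $g_u(\mathbf w;\xi)$ for the stochastic gradient of client $u$ on sample $\xi$. In one VC round, each client may:

1. make $\rho$ *dense evaluations* $g_u(\mathbf w;\xi)$;
2. make $\kappa_0$ *pruned evaluations* $\mathbf m\odot g_u(\mathbf m\odot\mathbf w;\xi)$;
3. send one packet of $d-d_p$ entries, which arrives with probability at least $p>0$, independently of everything else.

All our clients use the maximum ratio $\delta$, which is the cheapest choice in the time and energy model of [1]. That model does not charge for forming a mask, and we let the mask vary between evaluations.

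### B. Corrected PHFL (CPHFL)

Place $\mathcal J$ on a circle in uniformly random order, and lay $c$ consecutive arcs of length $|\mathcal J|-d_p$ along it. These arcs cover the circle. Mask $\mathbf m_i$ keeps the $i$-th arc and all coordinates outside $\mathcal J$.

Assign each coordinate to the first mask that keeps it, and let $P_i$ project onto the coordinates assigned to $\mathbf m_i$. For a draw $\zeta=(\xi,\mathbf m_1,\dots,\mathbf m_c)$, with masks independent of $\xi$, define
$$\tilde g_u(\mathbf w;\zeta):=\sum_{i=1}^cP_i\,g_u(\mathbf m_i\odot\mathbf w;\xi).\tag{3}$$
Computing (3) costs $c$ pruned evaluations.

Each client tracks the means of two estimators $Y_{u,1}$ and $Y_{u,2}$, chosen from Table II. The last three columns are the bias and variance bounds used in Section III.

**Table II. Modes of CPHFL**

| Mode | $Y_{u,1}$ | $Y_{u,2}$ | $B$ | $v_1$ | $v_2$ |
|---|---|---|---|---|---|
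| pruned | $\tilde g_u$ | $0$ | $c\phi$ | $c(\sigma^2+\phi)$ | $0$ |
| dense | $0$ | $g_u$ | $0$ | $0$ | $\sigma^2$ |
| corrected | $\tilde g_u$ | $g_u-\tilde g_u$, same $\xi$ | $0$ | $c(\sigma^2+\phi)$ | $c\phi$ |

Let $\ell$ be the least positive integer with $cU(1-p)^\ell\le1/2$, and put
$$H_0:=\lceil c\max\{4,\ell\}/K\rceil.$$
If $M<3H_0$, the algorithm returns $\mathbf w^0$. Otherwise, choose an integer $1\le S\le M/(3H_0)$ and form $3S$ *slots* of $H=\lfloor M/(3S)\rfloor$ global rounds each. The batch sizes are
$$k_1:=\Big\lfloor\frac{\kappa_0KH}{4c}\Big\rfloor,\qquad k_2:=\Big\lfloor\frac{\rho KH}{4c}\Big\rfloor.$$
Both are at least one. With $N_1:=N$ and $N_2:=N_{\rm d}$, they satisfy
$$Uk_i\ge N_i/(48cS).\tag{4}$$

**Algorithm 1 (CPHFL).** The inputs are $\mathbf w^0$, a mode, $S$, weights $\gamma_1,\gamma_2\in(0,1]$, and the set $\mathcal W$ of Assumption 4 below.

1. During the first $S$ slots, client $u$ sets $\mathbf h^0_{u,i}$ to the mean of $Y_{u,i}(\mathbf w^0;\zeta)$ over $Sk_i$ fresh draws, for $i=1,2$.
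2. For $s=0,\dots,S-1$:
   - *Computing slot* (idle if $s=0$). Let $Y^s_{u,i}(\cdot)$ be the mean of $Y_{u,i}(\cdot\,;\zeta)$ over $k_i$ fresh draws. Set
   $$\mathbf h^s_{u,i}=Y^s_{u,i}(\mathbf w^s)+(1-\gamma_i)\big(\mathbf h^{s-1}_{u,i}-Y^s_{u,i}(\mathbf w^{s-1})\big).\tag{5}$$
   - *Upload slot.* Each client splits $\mathbf h^s_{u,1}+\mathbf h^s_{u,2}$ into $c$ packets and sends each packet $\ell$ times. The upper tiers forward sums and report whether any piece is missing.
   - *Update.* Define
   $$\mathbf h^s=\frac1U\sum_u(\mathbf h^s_{u,1}+\mathbf h^s_{u,2}),\qquad\hat{\mathbf w}^s=\Pi_{\mathcal W}\Big(\mathbf w^s-\frac{\mathbf h^s}{2\beta}\Big).\tag{6}$$
   The server broadcasts $\mathbf w^{s+1}=\hat{\mathbf w}^s$ if no piece is missing, and $\mathbf w^{s+1}=\mathbf w^s$ otherwise.
3. Return one of $\mathbf w^0,\dots,\mathbf w^{S-1}$ uniformly at random.

A computing or initialization slot uses at most $2c(k_1+k_2)\le\kappa_0KH$ pruned evaluations and $2k_2\le\rho KH$ dense evaluations per client. An upload slot uses $c\ell\le KH$ packets. The algorithm therefore respects the budget.

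## III. CPHFL: Convergence Analysis

### A. Assumptions

1. The initial gap satisfies $f(\mathbf w^0)-\inf f\le\Delta$.
2. Every $\nabla f_u$ is $\beta$-Lipschitz.
3. Fresh samples are independent, $\mathbb Eg_u(\mathbf w;\xi)=\nabla f_u(\mathbf w)$, and $\mathbb E\|g_u(\mathbf w;\xi)-\nabla f_u(\mathbf w)\|^2\le\sigma^2$.
4. The weights are bounded in one of two senses.
   - (4a) We take $\mathcal W=\mathbb R^d$, and $\mathbb E\|\mathbf w^s_{\mathcal J}\|^2\le D^2$ for all $s$.
   - (4b) We take $\mathcal W=\{\mathbf w:\|\mathbf w_{\mathcal J}\|\le D\}$, the point $\mathbf w^0$ lies in $\mathcal W$, and $\langle\nabla f(\mathbf w),\mathbf w_{\mathcal J}\rangle\ge0$ whenever $\|\mathbf w_{\mathcal J}\|=D$.

Assumptions 1–3 and (4a) are among those of [1]. Since (4a) refers to the iterates, it does not define a class of problems. Condition (4b) does, which allows a minimax statement. The next assumption is used only where indicated.

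5. *(Mean-square smoothness.)* $\mathbb E\|g_u(\mathbf w;\xi)-g_u(\mathbf w';\xi)\|^2\le\beta^2\|\mathbf w-\mathbf w'\|^2$.

### B. Convergence Analysis

We measure convergence by the unmasked gradient, and we also keep track of the step lengths:
$$\theta:=\frac1S\sum_{s=0}^{S-1}\mathbb E\|\nabla f(\mathbf w^s)\|^2,\qquad X:=\frac{\beta^2}S\sum_{s=0}^{S-1}\mathbb E\|\hat{\mathbf w}^s-\mathbf w^s\|^2.\tag{7}$$
Theorem 1 holds for every schedule. It rests on Lemmas 1 and 2, and tuning it gives Corollaries 1 and 2.

**Theorem 1.** *Let Assumptions 1–4 hold. Suppose that either*

- *the mode is pruned or dense, and $\gamma_1=\gamma_2=1$; or*
- *Assumption 5 holds, and $\gamma_i=\min\{1,\max\{1/S,\,64c/(Uk_i)\}\}$.*

*Then*
$$\theta\le\frac{132\,\beta\Delta}S+136\,B+408\sum_{i=1}^2\frac{\gamma_iv_i}{Uk_i}.\tag{8}$$

**Remark 1.** Only the pruned mode has a bias $B$. In the corrected mode, $\phi$ enters as a variance and is averaged out.

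**Lemma 1.** *Put $\phi(\mathbf w)=\delta\beta^2\|\mathbf w_{\mathcal J}\|^2$. Under Assumptions 2 and 3,*
$$\|\mathbb E\tilde g_u(\mathbf w;\zeta)-\nabla f_u(\mathbf w)\|^2\le c\phi(\mathbf w),\qquad\mathbb E\|\tilde g_u(\mathbf w;\zeta)-\nabla f_u(\mathbf w)\|^2\le c\big(\sigma^2+\phi(\mathbf w)\big).$$
*Under Assumption 5, also $\mathbb E\|g_u(\mathbf w;\xi)-\tilde g_u(\mathbf w;\zeta)\|^2\le c\phi(\mathbf w)$, and every estimator $Y$ in Table II satisfies*
$$\mathbb E\|Y(\mathbf w;\zeta)-Y(\mathbf w';\zeta)\|^2\le4c\beta^2\|\mathbf w-\mathbf w'\|^2.$$

**Lemma 2.** *Let $\bar Y_i(\mathbf w)=\frac1U\sum_u\mathbb E_\zeta Y_{u,i}(\mathbf w;\zeta)$ and $\boldsymbol\epsilon_i^s=\frac1U\sum_u\mathbf h^s_{u,i}-\bar Y_i(\mathbf w^s)$. Under the hypotheses of Theorem 1,*
$$\frac1S\sum_{s=0}^{S-1}\mathbb E\|\boldsymbol\epsilon^s_i\|^2\le\frac{3\gamma_iv_i}{Uk_i}+\frac X8.\tag{9}$$

**Corollary 1.** *Under Assumptions 1–4, a suitable mode and $S$ give*
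$$\theta\lesssim\min\Bigg\{\beta\Delta,\ \frac{H_0\beta\Delta}M+\sqrt{\frac{\beta\Delta\sigma^2}N}+\underbrace{\min\Big\{\phi,\sqrt{\frac{\beta\Delta\sigma^2}{N_{\rm d}}}\Big\}}_{\text{pruning error}}\Bigg\}.\tag{10}$$

**Remark 2.** Corollary 1 of [1] requires $\eta\le1/(6\sqrt2\kappa_0K\beta)$. For every such $\eta$, the right side of (2) is at least of order
$$\beta\Delta/M+\sqrt{\beta\Delta\sigma^2/N}+\phi.$$
Thus, when $H_0\lesssim1$, the order of (10) never exceeds that of (2). For every $H_0$, the bound (10) tends to zero at the rate $1/\sqrt{UT}$ when $\rho/\kappa_0$ is fixed. It contains neither $\Gamma$ nor $G$. The links enter only through $H_0$, in which $\ell\le\lceil\ln(2cU)/p\rceil$.

**Corollary 2.** *Under Assumptions 1–5, with $\nu:=\min\{\sigma,\sqrt\phi\}$, a suitable mode and $S$ give*
$$\theta\lesssim\frac{H_0\beta\Delta}M+\Big(\frac{\beta\Delta\sigma}N\Big)^{2/3}+\frac{\sigma^2}N+\underbrace{\Big(\frac{\beta\Delta\nu}{N_{\rm d}}\Big)^{2/3}+\frac{\nu^2}{N_{\rm d}}}_{\text{pruning error}}.\tag{11}$$

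**Remark 3.** Corollary 1 uses the better of the pruned and dense modes. Section IV shows that no mixture does better under Assumptions 1–4. Under Assumption 5, mixing does help. For large $M$, the pruning error in (11) is of no larger order than the noise term once
$$\rho/\kappa_0\ge\min\{1,\beta D\sqrt\delta/\sigma\}.$$

The next result explains why we modify PHFL.

**Proposition 1.** *For every $C>0$, there are a problem satisfying the assumptions of [1], an admissible $\eta$, and a horizon $T$ for which $\theta_{\rm PHFL}$ exceeds $C$ times the sum in (2).*

**Remark 4.** The proof in [1] telescopes the loss across steps without charging for the change caused by pruning. This change recurs in every round and does not carry a factor $\eta$. CPHFL avoids it by keeping the global model dense.

## IV. Lower Bounds

### A. Problem Formulation

A *scheme* is any randomized procedure, defined in every dimension, that knows $\mathbf w^0$, $\mathcal J$ and all parameters. It learns about the losses only through the evaluations of Section II-A, and it returns a point $\mathbf w^{\rm out}$. It may use local steps, arbitrary aggregation and adaptive masks, and it may reuse samples.

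We also grant the scheme perfect links and unlimited packet sizes. A pruned evaluation may be made at any point with at least $d_p$ zero entries, and it returns the full stochastic gradient there.

**Theorem 2.** *Suppose that there are at least two mBSs, all serving equally many clients. Let $\beta,\Delta,D>0$ and $\sigma\ge0$, and let $\delta\in(0,1)$ be rational. There is an absolute constant $c_0>0$ such that the following hold for every scheme.*

*(a) If $\Delta\le\beta D^2$, some problem with $\mathcal J=\{1,\dots,d\}$ satisfies Assumptions 1–3 and (4b), and*
$$\mathbb E\|\nabla f(\mathbf w^{\rm out})\|^2\ge c_0\min\Bigg\{\beta\Delta,\ \frac{\beta\Delta}M+\sqrt{\frac{\beta\Delta\sigma^2}N}+\min\Big\{\phi,\sqrt{\frac{\beta\Delta\sigma^2}{N_{\rm d}}}\Big\}\Bigg\}.\tag{12}$$

*(b) If $\sigma^2\le\beta\Delta\sqrt{N_{\rm d}}$, some problem with exempt coordinates satisfies Assumptions 1–3, (4b) and 5, and*
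$$\mathbb E\|\nabla f(\mathbf w^{\rm out})\|^2\ge c_0\Bigg[\frac{\beta\Delta}M+\Big(\frac{\beta\Delta\sigma}N\Big)^{2/3}+\Big(\frac{\beta\Delta\nu}{N_{\rm d}}\Big)^{2/3}\Bigg].\tag{13}$$

**Remark 5.** Under the hypothesis of (b), the terms $\sigma^2/N$ and $\nu^2/N_{\rm d}$ of (11) are dominated by the corresponding $2/3$ powers. Hence (12) and (13) match (10) and (11) whenever $H_0\lesssim1$, for example when $p=1$ or $K\ge\ell$. If $\sigma>0$, they also match for every $p$ once $M$ is large. The last terms do not depend on $\kappa_0$, so additional pruned evaluations cannot reduce them.

**Remark 6.** The hypothesis of (a) costs only a constant. Under (4b) with no exempt coordinates, a minimizer of $f$ on $\mathcal W$ is stationary. Therefore $f(\mathbf w^0)-\min_{\mathcal W}f\le2\beta D^2$ and $\|\nabla f(\mathbf w^0)\|\le2\beta D$. The proof of (10) then applies with $\Delta$ replaced by $\min\{\Delta,2\beta D^2\}$.

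### B. The Hard Instance

Write $\mathbf v=(\mathbf y,\mathbf z_1,\dots,\mathbf z_n)\in\mathbb R^{d_y}\times(\mathbb R^b)^n$. Block $\mathbf z_k$ has a hidden coordinate $j_k\in\{1,\dots,b\}$. Let $\mathbf e_k$ be its unit vector, viewed in the block or in the full space, and let $x_k=\langle\mathbf e_k,\mathbf v\rangle$.

Set $a=1/100$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$, vanishes on $[1/4,\infty)$, and satisfies $|\psi'|\le16$. Define
$$\varrho(x)=\min\{1,(2x-a)_+\},\qquad Q_k(\mathbf v)=\psi\Big(\frac{\|\mathbf z_k\|}{64}\Big)\int_0^{x_k}\varrho(x)\,dx,$$
$$r_k(\mathbf v)=\Big(\|\mathbf y\|^2+\sum_{i<k}\|\mathbf z_i-\mathbf e_i\|^2+\|\mathbf z_k\|^2\Big)^{1/2},\qquad E_k(\mathbf v)=a\,x_k\,\psi(r_k(\mathbf v)),$$
and
$$F_0=\tfrac12\|\mathbf v\|^2-\sum_{k=1}^nQ_k,\qquad F_{\mathbf t}=F_0-\sum_{k=1}^nt_kE_k,\qquad F=F_{(1,\dots,1)}.\tag{14}$$

The term $Q_k$ creates a well at $x_k=1$ but vanishes near $x_k=0$. The link $E_k$ supplies the push toward this well. It is visible only when $\mathbf y$ is small, and pruning will force $\mathbf y$ to be large.

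We say that $\mathbf v$ *hits* block $k$ if $\|\mathbf z_k\|\le16$ and $x_k\ge a/2$. Otherwise it *misses* that block.

**Lemma 3.** *There is an absolute constant $C_0\ge85$ such that:*

1. *$F(0)=0$, $F\ge-17n$, and $\|\nabla F(\mathbf v)-\mathbf v\|\le6\sqrt n$. Moreover, $\nabla_{\mathbf y}F$ is a positive multiple of $\mathbf y$.*
2. *If all $|t_k|\le3$, then $F_{\mathbf t}$ is $C_0$-smooth. If $t_k=\xi_k/q$ with independent $\xi_k\sim\mathrm{Bernoulli}(q)$, then $\nabla F_{\mathbf t}$ has mean $\nabla F$, variance at most $(1-q)/q$, and mean-square Lipschitz constant at most $C_0/\sqrt q$.*
3. *If $\mathbf v$ misses block $n$, then $\|\nabla F(\mathbf v)\|\ge a/2$.*
4. *If $\mathbf v$ misses block $i$, then $Q_i$ and (for $i<n$) $E_{i+1}$ vanish near $\mathbf v$. If $\|\mathbf y\|>1/4$, then every $E_k$ vanishes near $\mathbf v$.*

For scales $\lambda,\mu>0$, put
$$\mathbf w^0=\Big(\frac{D}{2\sqrt{d_y}}\mathbf 1,0,\dots,0\Big),\qquad\mathbf v=\frac{\mathbf w-\mathbf w^0}\lambda,\qquad f(\mathbf w)=\mu\lambda^2F(\mathbf v).\tag{15}$$
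An evaluation returns $\mu\lambda\nabla F_{\mathbf t}(\mathbf v)$, with $\mathbf t$ chosen in one of two ways.

- *Noisy instance.* All clients have loss $f$. A sample consists of $n$ independent $\mathrm{Bernoulli}(q)$ bits, and $t_k=\xi_k/q$.
- *Split instance.* Divide the mBSs into an odd group and an even group, each serving at least a third of the clients. If a group serves a fraction $\pi$ of the clients, its clients have $t_k=1/\pi$ for $k$ of that parity and $t_k=0$ otherwise. Gradients are exact, and the client losses average to $f$.

**Lemma 4.** *Consider one of the following cases:*

- *(I) the split instance with $n=M+1$;*
- *(II) the noisy instance with $2Nq\le n/4$;*
- *(III) the noisy instance with $N_{\rm d}\,q\le n/4$ and $\lambda^2\le\delta D^2$.*

*Let $\mathcal J$ be either all coordinates or the $\mathbf y$-block. There are $b$ and $d_y$ such that every scheme has, for some choice of hidden coordinates,*
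$$\mathbb E\|\nabla f(\mathbf w^{\rm out})\|^2\ge a^2\mu^2\lambda^2/8.$$

## V. Conclusion

The dense gradients that PHFL spends on mask selection are enough to remove its error floor. Under bounded variance, the optimal pruning error is the minimum of the old floor and a term that decays with the dense budget. Under mean-square smoothness, the floor becomes a variance and decays faster.

We have not determined the sharp dependence on $c$ as $\delta\to1$, or the sharp effect of packet loss on the $1/M$ term. Theorem 2(b) also uses coordinates that are exempt from pruning and from the weight bound. They can be an arbitrarily small fraction of the model, but we do not know whether they can be avoided.

# Supplementary Materials

## Appendix A. Proof of Theorem 1

Put $\mathbf d^s=\hat{\mathbf w}^s-\mathbf w^s$, $\boldsymbol\epsilon^s=\mathbf h^s-\nabla f(\mathbf w^s)$, and $\mathcal E=\frac1S\sum_s\mathbb E\|\boldsymbol\epsilon^s\|^2$. All second moments are finite, by induction from Assumptions 2 and 3.

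*Descent.* Since $\mathbf w^s\in\mathcal W$, the projection in (6) gives $\langle\mathbf h^s,\mathbf d^s\rangle\le-2\beta\|\mathbf d^s\|^2$. By smoothness,
$$f(\hat{\mathbf w}^s)-f(\mathbf w^s)\le-\tfrac32\beta\|\mathbf d^s\|^2+\|\boldsymbol\epsilon^s\|\|\mathbf d^s\|\le-\beta\|\mathbf d^s\|^2+\frac{\|\boldsymbol\epsilon^s\|^2}{2\beta}.$$
The upload fails with probability at most $cU(1-p)^\ell\le1/2$, independently of $(\mathbf w^s,\mathbf h^s)$. Hence
$$\mathbb Ef(\mathbf w^{s+1})\le\mathbb Ef(\mathbf w^s)-\frac\beta2\mathbb E\|\mathbf d^s\|^2+\frac1{2\beta}\mathbb E\|\boldsymbol\epsilon^s\|^2.$$
Summing over $s$ yields
$$X\le2\beta\Delta/S+\mathcal E.\tag{16}$$

*Stationarity.* The optimality condition for the projection is
$$\mathbf h^s+2\beta\mathbf d^s+\tau\hat{\mathbf w}^s_{\mathcal J}=0$$
for some $\tau\ge0$. Here $\tau=0$ unless (4b) is in force and $\|\hat{\mathbf w}^s_{\mathcal J}\|=D$. In every case $\langle\nabla f(\hat{\mathbf w}^s),\tau\hat{\mathbf w}^s_{\mathcal J}\rangle\ge0$, so
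$$\|\nabla f(\hat{\mathbf w}^s)\|\le\|\nabla f(\hat{\mathbf w}^s)+\tau\hat{\mathbf w}^s_{\mathcal J}\|=\|\nabla f(\hat{\mathbf w}^s)-\mathbf h^s-2\beta\mathbf d^s\|\le\|\boldsymbol\epsilon^s\|+3\beta\|\mathbf d^s\|.$$
Thus $\|\nabla f(\mathbf w^s)\|\le\|\boldsymbol\epsilon^s\|+4\beta\|\mathbf d^s\|$, and
$$\theta\le2\mathcal E+32X.\tag{17}$$

*Estimation error.* We have $\boldsymbol\epsilon^s=\boldsymbol\epsilon^s_1+\boldsymbol\epsilon^s_2+\mathbf b^s$, where
$$\mathbf b^s=\bar Y_1(\mathbf w^s)+\bar Y_2(\mathbf w^s)-\nabla f(\mathbf w^s).$$
Lemma 1, Jensen's inequality and Assumption 4 give $\mathbb E\|\mathbf b^s\|^2\le B$. In each mode, at most two of the three summands of $\boldsymbol\epsilon^s$ are nonzero. Lemma 2 therefore gives
$$\mathcal E\le\mathcal E_0+X/2,\qquad\mathcal E_0:=2B+6\sum_i\frac{\gamma_iv_i}{Uk_i}.$$
With (16), this implies $X\le4\beta\Delta/S+2\mathcal E_0$ and $\mathcal E\le2\beta\Delta/S+2\mathcal E_0$. Substituting in (17) gives $\theta\le132\beta\Delta/S+68\mathcal E_0$, which is (8). ∎

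## Appendix B. Proof of Lemma 1

Each mask removes each coordinate of $\mathcal J$ with probability $\delta$. Hence
$$\beta^2\sum_{i=1}^c\mathbb E\|\mathbf w-\mathbf m_i\odot\mathbf w\|^2=c\phi(\mathbf w).\tag{18}$$
The $P_i$ have orthogonal ranges and sum to the identity. Write $\tilde g_u-\nabla f_u(\mathbf w)=A+A'$, where
$$A=\sum_iP_i\big[g_u(\mathbf m_i\odot\mathbf w;\xi)-\nabla f_u(\mathbf m_i\odot\mathbf w)\big],\qquad A'=\sum_iP_i\big[\nabla f_u(\mathbf m_i\odot\mathbf w)-\nabla f_u(\mathbf w)\big].$$
Given the masks, $A'$ is fixed, while $A$ has mean zero and second moment at most $c\sigma^2$. Smoothness and (18) give $\mathbb E\|A'\|^2\le c\phi(\mathbf w)$. The first two claims follow.

Under Assumption 5, apply (18) to
$$g_u-\tilde g_u=\sum_iP_i\big[g_u(\mathbf w;\xi)-g_u(\mathbf m_i\odot\mathbf w;\xi)\big]$$
to obtain the third claim. Masks are contractions, so the squared mean-square Lipschitz constant of $\tilde g_u$ is at most $c\beta^2$. That of $g_u-\tilde g_u$ is then at most $2(1+c)\beta^2\le4c\beta^2$. ∎

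## Appendix C. Proof of Lemma 2

Drop the index $i$, and put $\mathbf n^s(\mathbf w)=\frac1U\sum_uY_u^s(\mathbf w)-\bar Y(\mathbf w)$. By (5),
$$\boldsymbol\epsilon^s=(1-\gamma)\boldsymbol\epsilon^{s-1}+\gamma\,\mathbf n^s(\mathbf w^s)+(1-\gamma)\big[\mathbf n^s(\mathbf w^s)-\mathbf n^s(\mathbf w^{s-1})\big].$$
Given the past, the last two terms are averages of $Uk$ independent centered vectors. Lemma 1 and $\mathbb E\phi(\mathbf w^s)\le\phi$ give
$$\mathbb E\|\boldsymbol\epsilon^s\|^2\le(1-\gamma)\mathbb E\|\boldsymbol\epsilon^{s-1}\|^2+\frac{2\gamma^2v}{Uk}+\frac{8c\beta^2(1-\gamma)^2}{Uk}\mathbb E\|\mathbf w^s-\mathbf w^{s-1}\|^2.$$
For $\gamma=1$, the last term vanishes and no Lipschitz bound on $Y$ is needed.

We also have $\mathbb E\|\boldsymbol\epsilon^0\|^2\le v/(SUk)$ and $\|\mathbf w^s-\mathbf w^{s-1}\|\le\|\hat{\mathbf w}^{s-1}-\mathbf w^{s-1}\|$. Sum the recursion and divide by $\gamma S$:
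$$\frac1S\sum_s\mathbb E\|\boldsymbol\epsilon^s\|^2\le\frac v{\gamma S^2Uk}+\frac{2\gamma v}{Uk}+\frac{8c(1-\gamma)^2}{\gamma Uk}X.$$
Since $\gamma\ge1/S$, the first term is at most $\gamma v/(Uk)$. Since $\gamma=1$ or $\gamma\ge64c/(Uk)$, the last term is at most $X/8$. ∎

## Appendix D. Proofs of Corollaries 1 and 2

Assumptions 1 and 2 give $\|\nabla f(\mathbf w^0)\|^2\le2\beta\Delta$. The algorithm returns $\mathbf w^0$ when $S=1$ or $M<3H_0$. This proves the cap in (10) and settles the case $M<3H_0$.

Assume now that $M\ge3H_0$. For a target $x\in[1,\infty]$, take $S=\min\{\lfloor M/(3H_0)\rfloor,\lfloor x\rfloor\}$. Then
$$S\le x,\qquad1/S\le6H_0/M+2/x.$$
For $x<1$, take $S=1$, which gives $\theta\le2\beta\Delta/x$ directly.

*Corollary 1.* Take $\gamma_1=\gamma_2=1$. Let $i=1$ in the pruned mode and $i=2$ in the dense mode. By (4) and (8),
$$\theta\lesssim\beta\Delta/S+B+v_iS/N_i.$$
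The target $x=\sqrt{\beta\Delta N_i/v_i}$ gives
$$\theta\lesssim H_0\beta\Delta/M+B+\sqrt{\beta\Delta v_i/N_i}.$$
In the dense mode, the last two terms equal $\sqrt{\beta\Delta\sigma^2/N_{\rm d}}$. In the pruned mode, they are
$$\lesssim\phi+\sqrt{\beta\Delta\sigma^2/N}+\beta\Delta/M,$$
because $\sqrt{\beta\Delta\phi/N}\le\phi+\beta\Delta/N$ and $N\ge M$. The better mode gives (10).

*Corollary 2.* Take the second choice of $\gamma_i$ in Theorem 1. By (4),
$$\frac{\gamma_iv_i}{Uk_i}\le\frac{v_i}{SUk_i}+\frac{64cv_i}{(Uk_i)^2}\lesssim\frac{v_i}{N_i}+\frac{v_iS^2}{N_i^2}.$$
The target $x=(\beta\Delta/\sum_iv_iN_i^{-2})^{1/3}$ gives
$$\theta\lesssim\frac{H_0\beta\Delta}M+B+\sum_i\Big[\frac{v_i}{N_i}+\Big(\frac{\beta\Delta\sqrt{v_i}}{N_i}\Big)^{2/3}\Big].$$
Use the corrected mode if $\phi\le\sigma^2$, and the dense mode otherwise. In both cases $B=0$, $v_1\le2c\sigma^2$ and $v_2\le c\nu^2$. This proves (11). ∎

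## Appendix E. Proof of Proposition 1

Take $d=2$, two clients in one VC, perfect links, exact gradients, and $\rho=\kappa_0=K=1$. For $G\ge3$, give both clients the loss
$$f(\mathbf w)=\begin{cases}s^2/2,&s\le G,\\ Gs-G^2/2,&s>G,\end{cases}\qquad s=\|\mathbf w-(1,G)\|.$$
It is $1$-smooth, with gradient norm at most $G$. Let $\mathbf w^0=(1,0)$ and $\eta=1/(4G)<1/(6\sqrt2)$. Client 1 prunes nothing and client 2 prunes one entry, so $\delta=1/2$.

We claim that $\mathbf w^t=(1,x_t)$ with $0\le x_t\le1/4$ for all $t$. From such a point, a dense step leads to $(1,x')$ with $x'=x_t+\eta(G-x_t)\in[0,1/2]$. Client 1 returns $(1,x')$. Client 2 prunes the smaller entry, which is the second, and returns $(1,0)$. PHFL averages these models, so $x_{t+1}=x'/2\in[0,1/4]$.

Thus $D^2=2$ is valid, and the relative pruning error is $x_t^2/(1+x_t^2)\le\delta$. The average pruned model is $(1,x_t/2)$. The average masked gradient at this point, which defines $\theta_{\rm PHFL}$, is $\frac12(0,x_t/2-G)$. Hence
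$$\theta_{\rm PHFL}\ge(G-1/8)^2/4\ge G^2/5.$$

On the right side of (2), we have $\sigma=\varphi=0$, $\delta\beta^2D^2=1$ and $\Delta/(\eta T)=2G^3/T$. The divergence is zero, and it is at most $G^2$ if measured on masked gradients. So $\eta^2\Gamma\le1/16$. For $T\ge G^3$, the sum in (2) is at most $4$. Letting $G$ grow proves the claim. ∎

## Appendix F. Proof of Theorem 2

Each term of (12) and (13) is obtained from one case of Lemma 4. Choosing the instance with the largest term loses a factor of at most three, and terms equal to zero need no proof. By Lemma 3, the initial gap is at most $17n\mu\lambda^2$.

*Part (a).* For $0<\vartheta\le\beta\Delta$, set
$$\mu=\frac\beta{C_0},\qquad\lambda^2=\frac\vartheta{300\beta^2},\qquad n=\Big\lceil\frac{\beta\Delta}\vartheta\Big\rceil\le\frac{2\beta\Delta}\vartheta.$$
In the noisy instance, also set $q=\min\{1,\vartheta/(4\sigma^2)\}$.

The client losses are $\beta$-smooth. Since $n\lambda^2\le\Delta/(150\beta)$, the gap is at most $\Delta$. The variance is at most $\mu^2\lambda^2(1-q)/q\le\sigma^2$.

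Because $\Delta\le\beta D^2$, we have $12\lambda\sqrt n\le D$. For $\|\mathbf w\|=D$, Lemma 3(1) and $\|\mathbf w^0\|=D/2$ give
$$\langle\nabla f(\mathbf w),\mathbf w\rangle\ge\mu\big(D^2-D^2/2-6\lambda\sqrt n\,D\big)\ge0.$$
So (4b) holds with no exempt coordinates. Now choose $\vartheta$ as follows.

- For case (I), take $\vartheta=\beta\Delta/(M+1)$, so that $n=M+1$.
- For case (II), take $\vartheta=\min\{\beta\Delta,\sqrt{\beta\Delta\sigma^2/(2N)}\}$.
- For case (III), take $\vartheta=\min\{\beta\Delta,\phi,\sqrt{\beta\Delta\sigma^2/N_{\rm d}}\}$. Then $\lambda^2\le\delta D^2$.

With $N'=2N$ in case (II) and $N'=N_{\rm d}$ in case (III),
$$qN'\le\frac{\vartheta N'}{4\sigma^2}\le\frac{\beta\Delta}{4\vartheta}\le\frac n4.$$
Lemma 4 gives the lower bound $a^2\vartheta/(2400C_0^2)$ in each case. This proves (12).

*Part (b).* Let $\mathcal J$ be the $\mathbf y$-block. By Lemma 3(1), $(\nabla f(\mathbf w))_{\mathcal J}$ is a positive multiple of $\mathbf w_{\mathcal J}-\mathbf w^0$. Since $\|\mathbf w^0\|=D/2$, condition (4b) holds for all $n$, $\lambda$ and $\mu$.

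The split instance of part (a) has exact gradients, so it satisfies Assumption 5. It gives the term $\beta\Delta/M$.

For the other two terms, let $(\omega,N')=(\sigma,2N)$ in case (II), and $(\omega,N')=(\nu,N_{\rm d})$ in case (III). If $\beta\Delta>\omega^2N'$, then
$$(\beta\Delta\omega/N')^{2/3}\le\beta\Delta/N'\le\beta\Delta/M,$$
and there is nothing more to prove. Otherwise, set
$$q=\Big(\frac{\beta\Delta}{\omega^2N'}\Big)^{2/3}\le1,\qquad n=\lceil4qN'\rceil,\qquad\lambda=\frac\omega\beta,\qquad\mu=\frac{\beta\sqrt q}{C_0}.$$

The hypothesis gives $\omega^2\le\beta\Delta\sqrt{N'}$. Hence $qN'\ge1$ and $n\le5qN'$. The gap is at most
$$\frac{85\,q^{3/2}N'\omega^2}{C_0\beta}=\frac{85\Delta}{C_0}\le\Delta.$$
The variance is at most $\mu^2\lambda^2/q\le\sigma^2$, and the mean-square Lipschitz constant is at most $C_0\mu/\sqrt q=\beta$. In case (III), also $\lambda^2=\nu^2/\beta^2\le\delta D^2$.

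Lemma 4 applies, and
$$\mu^2\lambda^2=\frac{q\omega^2}{C_0^2}=\frac1{C_0^2}\Big(\frac{\beta\Delta\omega}{N'}\Big)^{2/3}.$$
This proves (13). ∎

## Appendix G. Proof of Lemma 3

*Basic bounds.* The function $Q_k$ depends only on $\mathbf z_k$ and vanishes for $\|\mathbf z_k\|\ge16$. Since $0\le\varrho\le1$,
$$0\le Q_k\le16,\qquad\|\nabla Q_k\|\le1+16\cdot\tfrac{16}{64}=5.$$
The function $E_k$ is supported in $\{r_k\le1/4\}$, and $|x_k|\le r_k$. Thus
$$|E_k|\le a/4,\qquad\|\nabla E_k\|\le5a.$$
These closed sets are pairwise disjoint. Indeed, for $k<k'$, the condition $r_k\le1/4$ forces $x_k\le1/4$, whereas $r_{k'}\le1/4$ forces $x_k\ge3/4$.

The Euclidean norm has Hessian norm at most $1/r$ at radius $r$, the function $\psi$ is constant near zero, and $\varrho$ is $2$-Lipschitz. Therefore every $\nabla Q_k$ and $\nabla E_k$ is Lipschitz with an absolute constant. The $Q_k$ act on separate blocks, so the same holds for $\nabla F_0$.

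*Item 1.* The first three claims follow from these bounds. For the last,
$$\nabla_{\mathbf y}F=\Big(1-\sum_kax_k\psi'(r_k)/r_k\Big)\mathbf y,$$
where a summand is read as zero if $r_k=0$. At most one summand is nonzero, and its magnitude is at most $16a<1$.

*Item 2.* At any point, at most one $E_k$ has a nonzero gradient or Hessian. This gives the smoothness bound and the variance bound $25a^2(1-q)/q$. Unbiasedness follows from $\mathbb Et_k=1$.

For two points $\mathbf v,\mathbf v'$, at most two indices have $\nabla E_k(\mathbf v)\ne\nabla E_k(\mathbf v')$. Since $\mathbb Et_k^2=1/q$, the triangle inequality in $L^2$ gives the mean-square Lipschitz bound.

*Item 3.* Suppose that $\mathbf v$ misses block $n$ and $\|\nabla F(\mathbf v)\|<a/2$. Then $\|\nabla F_0(\mathbf v)\|<5.5a$. If some $\|\mathbf z_k\|\ge8$, that block of $\nabla F_0$ would have norm at least $8-5=3$. Hence all $\|\mathbf z_k\|<8$, and
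$$\nabla F_0(\mathbf v)=\mathbf v-\sum_k\varrho(x_k)\mathbf e_k.$$

On the three linear pieces of $\varrho$, the quantity $x-\varrho(x)$ equals $x$, $a-x$ and $x-1$, respectively. Let $s_k$ be $0$, $a$ or $1$ according to the piece containing $x_k$. Then
$$\Big\|\mathbf v-\sum_ks_k\mathbf e_k\Big\|=\|\nabla F_0(\mathbf v)\|<5.5a.$$
Since $\mathbf v$ misses block $n$ and $\|\mathbf z_n\|<8$, we have $x_n<a/2$ and so $s_n=0$.

Let $k$ be the first index with $s_k\ne1$. Then $r_k(\mathbf v)<6.5a<1/8$. Near $\mathbf v$, therefore, $E_k=ax_k$ and the other links vanish. On the first two pieces, $x-\varrho(x)\le a/2$. Consequently
$$\langle\nabla F(\mathbf v),\mathbf e_k\rangle=x_k-\varrho(x_k)-a\le-a/2,$$
a contradiction.

*Item 4.* Missing block $i$ is an open condition, under which $Q_i=0$. If $r_{i+1}\le1/4$, then $\|\mathbf z_i\|\le5/4$ and $x_i\ge3/4$, so block $i$ is hit. The last claim follows from $r_k\ge\|\mathbf y\|$. ∎

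## Appendix H. Proof of Lemma 4

Choose $j_1,\dots,j_n$ independently and uniformly. A vector of norm at most $16$ has at most $1024/a^2$ entries that are at least $a/2$. A point chosen independently of $j_i$ therefore hits block $i$ with probability at most $1024/(a^2b)$.

A run involves at most $2N+1$ points, including the output. Choose $b$ so that
$$(2N+1)\,n\cdot\frac{1024}{a^2b}\le\frac14.\tag{19}$$
Then choose $d_y\ge2nb/\delta$ such that $\delta|\mathcal J|$ is an integer.

We compare the true run with a simulated run that uses the same samples and random coins. The *level-$k$ answer* at $\mathbf v$ is
$$\mu\lambda\nabla\Big(\tfrac12\|\mathbf v\|^2-\sum_{i\le k}(Q_i+t_iE_i)\Big).$$
It uses only $j_1,\dots,j_k$ and $t_1,\dots,t_k$. Lemma 3(4) gives the following fact.

$(\ast)$ *Let $k<n$, and suppose that $\mathbf v$ misses all blocks above $k$. Then the level-$(k+1)$ answer is correct. The level-$k$ answer is also correct if $t_{k+1}=0$ or $\|\mathbf y\|>1/4$.*

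*Case (I).* In global round $m$, answer the group with the parity of $m$ at level $m$, and answer the other group at level $m-1$. A client answered at level $k$ then has $t_{k+1}=0$.

The groups do not communicate within a global round. So a point answered at level $k$ depends only on the coins and $j_1,\dots,j_k$. Likewise, the output depends only on the coins and $j_1,\dots,j_M$; we assign it level $M$.

By (19), with probability at least $3/4$, every point misses all blocks above its level. On this event, $(\ast)$ and induction show that the two runs coincide, and the output misses block $n=M+1$.

*Cases (II) and (III).* In case (II), call every evaluation *counted*. In case (III), count only the dense evaluations. In both cases there are at most $N'$ counted evaluations, where $qN'\le n/4$.

In case (III), the point of a pruned evaluation has at least $\delta d_y-nb\ge\delta d_y/2$ zeros in the first block. By (15),
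$$\lambda^2\|\mathbf y\|^2\ge\frac{\delta d_y}2\cdot\frac{D^2}{4d_y}=\frac{\delta D^2}8.$$
Hence $\|\mathbf y\|>1/4$ at every uncounted evaluation.

Order the evaluations in time, and keep a counter $k$ that starts at zero. At a counted evaluation with $k<n$, inspect bit $\xi_{k+1}$ of the sample used, and increase $k$ by one if this bit is $1$. Answer every evaluation at the level of the updated counter.

Condition on the simulated history and on the next point and sample chosen by the scheme, and let $k$ be the current counter. The coordinates $j_{k+1},\dots,j_n$ have not been used, so they are still uniform. By (19), with probability at least $3/4$, every point misses all blocks above the counter value at the time it is chosen. This includes the output. On this event, $(\ast)$ and induction show that the two runs coincide; level-$n$ answers are always correct.

Under the same conditioning, bit $\xi_{k+1}$ either was inspected earlier and found to be zero, or has never been used. This remains true when samples are reused. Each counted evaluation therefore raises the counter with conditional probability at most $q$.

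The final counter has mean at most $qN'\le n/4$. By Markov's inequality, it reaches $n$ with probability at most $1/4$. So, with probability at least $1/2$, the true output misses block $n$.

*Conclusion.* In all three cases, Lemma 3(3) gives $\|\nabla f(\mathbf w^{\rm out})\|\ge a\mu\lambda/2$ with probability at least $1/2$. The claimed bound thus holds on average over the hidden coordinates, and hence for some fixed choice of them. ∎
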